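# Multiple-Source Adaptation with Limited Target Labels: Optimal Fast Rates for Typical Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adaptation from $p$ sources with $m_0$ labeled target examples, when the target is close in discrepancy to an unknown mixture of the sources. The known penalty for not knowing the mixture is $\widetilde O(\sqrt{p/m_0})$, and this is nearly tight in the worst case. We give an algorithm that keeps this guarantee for every mixture and improves it polynomially for most mixtures. When the discrepancy and the source sampling error vanish, its penalty, averaged over the mixture weight, is of order $\min\{\kappa^{1/3}(p/m_0)^{2/3},\ \kappa p^2/m_0\}$, where $\kappa$ is a condition number of the sources. We also determine the rate when these errors are positive, and prove a matching lower bound. No convexity, margin or noise assumption is used. Finally, we show that validation over a fixed set of source-trained models cannot attain these rates.

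## 1 Introduction

A learner with few labels from its target domain often has plentiful labels from related source domains. If some mixture of the sources resembles the target, the learner can train on that mixture and use the target labels only to find it. How many target labels does this take?

Early guarantees for adaptation were stated in terms of divergences that depend on the hypothesis set (Ben-David et al., 2010; Mansour et al., 2009). Konstantinov and Lampert (2019) weighted the sources using estimates of such divergences. Mansour, Mohri, Ro, Suresh and Wu (2020) showed that the number of target labels need not depend on the hypothesis set. Their algorithm, LMSA, trains one model for each weight in a cover of the simplex and selects among these models on the target sample. Their main theorem bounds its excess risk by
$$\mathcal E(\lambda^*)+\widetilde O\big(\sqrt{p/m_0}\big),$$
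where $\mathcal E(\lambda^*)$ is the guarantee available when the best weight $\lambda^*$ is known. They also gave a worst-case lower bound of order $\sqrt{p/m_0}$ on the second term, which we call the *penalty*.

The closest later work is by Wegel et al. (2026). For known source risks, they refine the dimension factor using a covering number of the Pareto front. They obtain fast rates for a related aggregation problem under a curvature assumption. Appendix A discusses other related work and the origins of our tools.

This paper shows that the exponent $1/2$ is exceptional, for any bounded loss and any hypothesis set. Our algorithm keeps the coefficient one in front of $\mathcal E(\lambda)$, and its penalty bound is never worse in order than that of LMSA. When $\mathcal E(\lambda)\le\epsilon$, its penalty averaged over $\lambda$ is of order at most $\psi(\epsilon)=\min\{\psi_1,\psi_2\}$, where
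$$\psi_1=\kappa p^2\Big(\frac1{m_0}+\epsilon^2\Big),\qquad \psi_2=\Big(\frac{\kappa p^2}{m_0^2}\Big)^{1/3}+\Big(\frac{\kappa p^2\epsilon^2}{m_0^2}\Big)^{1/5}.\tag{1}$$
The target may be chosen adversarially after $\lambda$ is drawn. The rate (1) is optimal in all four parameters whenever it is below $\sqrt{p/m_0}$.

For most mixtures, the number of target labels needed to match a known-mixture guarantee $\epsilon$ therefore falls from $\widetilde O(p/\epsilon^2)$ to
$$O\big(\min\{\sqrt\kappa\,p/\epsilon^{3/2},\ \kappa p^2/\epsilon\}\big).$$
With no condition on $\kappa$, we show that for fixed sources the target sampling error is $o(m_0^{-1/2})$ at every mixture and $O(1/m_0)$ at almost every mixture.

Section 2 sets up the problem. Section 3 bounds the cost of perturbing a mixture weight. Section 4 presents the algorithm, its guarantees and the lower bound. Section 5 shows that LMSA itself does not achieve the new rates.

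## 2 Preliminaries

### 2.1 Definitions and notation

Let $\mathcal H$ be a hypothesis set and let $\ell$ be a loss with values in $[0,1]$. Other bounded losses are handled by rescaling. For a distribution $D$ on $\mathcal X\times\mathcal Y$, write $Df$ for the expectation of $f$, and $L_D(h)$ for the expectation of $\ell_h(x,y)=\ell(h(x),y)$. The discrepancy (Mohri and Muñoz Medina, 2012) is
$$\operatorname{disc}(D,D')=\sup_{h\in\mathcal H}|L_D(h)-L_{D'}(h)|.$$

The target is $D_0$. The sources are $D_1,\dots,D_p$, with empirical distributions $\widehat D_k$. The target sample is independent of the source samples and has size $m_0\ge p\ge2$. Let $\Delta_p$ be the simplex, and put $D_\mu=\sum_k\mu_kD_k$ and $\overline D_\mu=\sum_k\mu_k\widehat D_k$.

Let $v(h)=(L_{\widehat D_k}(h))_{k\le p}$. For any $\mu\in\mathbb R^p$, possibly with negative entries, define
$$L_\mu(h)=\mu\cdot v(h),\qquad \phi(\mu)=\min_{h\in\mathcal H}L_\mu(h),\qquad R_\mu(h)=L_\mu(h)-\phi(\mu),$$
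and let $h_\mu$ be a minimizer. So that minimizers exist, we take $v(\mathcal H)$ to be closed, as it always is for the zero-one loss. Minimizers are chosen measurably.

Let $T=\{u\in\mathbb R^p:\sum_ku_k=0\}$, and let $P$ be the orthogonal projection onto $T$. The function $\phi$ is concave and $1$-Lipschitz for the seminorm $\|u\|_{\mathcal H}=\max_h|L_u(h)|$. The letters $c,C$ denote positive absolute constants.

### 2.2 Problem formulation

Write $\operatorname{exc}(h)=L_{D_0}(h)-\inf_{h'\in\mathcal H}L_{D_0}(h')$. The benchmark of Mansour et al. (2020) is
$$\mathcal E(\lambda)=2\operatorname{disc}(\overline D_\lambda,D_\lambda)+2\operatorname{disc}(D_0,D_\lambda),$$
and $\lambda^*$ is its minimizer over $\Delta_p$. Every $h\in\mathcal H$ satisfies $|L_{D_0}(h)-L_\lambda(h)|\le\mathcal E(\lambda)/2$. Hence
$$\operatorname{exc}(h)\le\mathcal E(\lambda)+R_\lambda(h).\tag{2}$$

We define the separation, diameter and condition number of the sources by
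$$\rho=\min_{u\in T\setminus\{0\}}\frac{\|u\|_{\mathcal H}}{\|u\|_1},\qquad \beta=\max_{j,k}\operatorname{disc}(\widehat D_j,\widehat D_k),\qquad \kappa=\frac{\beta}{\rho^2},$$
with $\kappa=\infty$ if $\rho=0$. These depend only on the source samples. Since $2\rho\le\beta\le1$, we have $\kappa\ge4$. We abbreviate $A=\kappa p^2$.

The condition number is finite exactly when the $p$ functions $L_{\widehat D_k}$ on $\mathcal H$ are affinely independent. It need not grow with $p$. For example, suppose that for each set of sources some hypothesis has loss at least $\frac12+b$ on that set and at most $\frac12-b$ on the rest. Then $\rho\ge b$ and $\kappa\le b^{-2}$.

Let $\xi=\max_k\operatorname{disc}(D_k,\widehat D_k)$. The quantities $\rho$ and $\beta$ differ from their population versions by at most $\xi$ and $2\xi$, respectively.

## 3 Fixed target mixture

We first measure the cost of training with an inexact weight. Let $Z$ have $p$ independent Laplace coordinates, each with density $\frac12e^{-|z|}$. Define the Jensen gap
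$$J_\tau(\lambda)=\phi(\lambda)-\mathbb E\,\phi(\lambda+\tau PZ)\ge0.$$
It controls both random and adversarial errors in the weight.

**Lemma 1.** *For all $\lambda\in\Delta_p$ and $\tau>0$:*

*(i) $\mathbb E\,R_\lambda(h_{\lambda+\tau PZ})\le J_{2\tau}(\lambda)$;*

*(ii) $R_\lambda(h_{\lambda+u})\le2J_\tau(\lambda)$ for every $u\in T$ with $\|u\|_2\le\tau/2$.*

*Proof.* The function $B(u)=R_{\lambda+u}(h_\lambda)$ is convex and nonnegative, with $B(0)=0$ and $\mathbb E B(\tau PZ)=J_\tau(\lambda)$. Since $L_\lambda=2L_{\lambda+u}-L_{\lambda+2u}$,
$$R_\lambda(h_{\lambda+u})\le2\phi(\lambda+u)-\phi(\lambda)-\phi(\lambda+2u)=B(2u)-2B(u)\le B(2u).\tag{3}$$
This gives (i).

For (ii), write $Z_k=\sqrt{2W_k}\,G_k$ with independent standard exponential variables $W_k$ and standard normal variables $G_k$. We have $\mathbb E\sqrt{2W_k}=\sqrt{\pi/2}$. For $u\ne0$ and $e=u/\|u\|_2$, we also have $\mathbb E[G\mid G\cdot e>0]=\sqrt{2/\pi}\,e$. Two applications of Jensen's inequality give
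$$J_\tau(\lambda)\ge\mathbb E B\big(\tau\sqrt{\pi/2}\,PG\big)\ge\tfrac12B(\tau e)\ge\tfrac12B(2u).$$
The last step holds because $B$ is nondecreasing along rays from the origin. Now apply (3). ∎

At a kink of $\phi$, the gap is linear in $\tau$. On average it is quadratic, whatever the loss and hypothesis set.

**Lemma 2.** *Let $\lambda^\circ\in\Delta_p$ and $\alpha\in(0,1]$. If $\lambda$ is uniform on $(1-\alpha)\lambda^\circ+\alpha\Delta_p$, then $\mathbb E J_\tau(\lambda)\le2\beta p^2\tau^2/\alpha$.*

*Proof.* For $w\in T$, the set $\Delta_p\cap(\Delta_p+w)$ is a simplex of relative volume $(1-\|w\|_1/2)_+^{p-1}$. The laws of $\lambda$ and $\lambda-w$ are therefore within total variation distance $p\|w\|_1/(2\alpha)$.

Let $F$ be $1$-Lipschitz for $\|\cdot\|_{\mathcal H}$, and put $d(\mu)=F(\mu+w)-F(\mu)$. Then $|d|\le\|w\|_{\mathcal H}$, so
$$\mathbb E[2F(\lambda)-F(\lambda+w)-F(\lambda-w)]=\mathbb E[d(\lambda-w)-d(\lambda)]\le p\|w\|_{\mathcal H}\|w\|_1/\alpha.\tag{4}$$

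Let $w_k=\tau Z_kPe_k$. Since $Pe_k=\frac1p\sum_j(e_k-e_j)$, we have $\|w_k\|_{\mathcal H}\|w_k\|_1\le2\beta\tau^2Z_k^2$. The functions $F_k(\mu)=\mathbb E\phi(\mu+w_1+\dots+w_k)$ are $1$-Lipschitz, and by symmetry
$$F_k(\mu)=\tfrac12\mathbb E[F_{k-1}(\mu+w_k)+F_{k-1}(\mu-w_k)].$$
As $\mathbb EZ_k^2=2$, inequality (4) gives $\mathbb E[F_{k-1}(\lambda)-F_k(\lambda)]\le2\beta p\tau^2/\alpha$. Summing over $k$ proves the lemma, because $J_\tau=F_0-F_p$. ∎

## 4 Unknown target mixture

By Lemmas 1 and 2, a random perturbation of the true weight is usually a good weight. We can only perturb an estimate. However, if the two perturbation laws are within relative entropy $s$, then $e^{O(s)}$ draws around the estimate contain a good weight, and selecting among them costs $O(\sqrt{s/m_0})$. We design the estimate to control this relative entropy.

### 4.1 LMSA-Perturb algorithm

Call a convex combination of the functions $\pm\ell_h$ a *test function*. Every test function $f$ takes values in an interval of length one and satisfies
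$$|D_0f-\overline D_\lambda f|\le\mathcal E(\lambda)/2.\tag{5}$$
We build two families of test functions from the source samples.

First, the compact convex set $\operatorname{conv}\{\pm Pv(h):h\in\mathcal H\}$ has support function $\|\cdot\|_{\mathcal H}$ on $T$. For $\sigma\in\{\pm1\}^p$ and $u\in T$ we have $\rho\,\sigma\cdot u\le\|u\|_{\mathcal H}$, so this set contains $\rho P\sigma$. Thus there is a test function $f_\sigma$ with
$$\overline D_uf_\sigma=\rho\,\sigma\cdot u\qquad(u\in T).\tag{6}$$

Second, choose $b_1,\dots,b_p\in\mathcal H$ such that every $v(h)$ is a combination of the $v(b_i)$ with coefficients in $[-1,1]$. By Cramer's rule, it suffices to take a basis of the span of $v(\mathcal H)$ with maximal absolute determinant, and to pad it arbitrarily.

Let $\pi$ be the equal mixture of the uniform distributions on $(f_\sigma)_\sigma$ and $(\ell_{b_i})_i$. Since $\|u\|_{\mathcal H}\le\sum_i|L_u(b_i)|$, every $u\in T$ satisfies
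$$\mathbb E_{f\sim\pi}(\overline D_uf)^2\ge\frac{\rho^2}{2}\|u\|_2^2+\frac1{2p^2}\|u\|_{\mathcal H}^2.\tag{7}$$

Put $n=\lfloor m_0/2\rfloor$, $\iota=\log(4/\delta)$ and $\bar s=\lceil p\log(em_0/p)\rceil$. When $\rho>0$, define $\tau_s,a_s>0$ by
$$\beta p^2\tau_s^2=\sqrt{s/n},\qquad a_s=1/(\rho\tau_s),\qquad\text{so that}\quad a_s^2=A\sqrt{n/s}.$$

> **Algorithm LMSA-Perturb($\delta$)**
>
> 1. Take two disjoint parts of the target sample, each of size $n$, with empirical distributions $S$ and $S'$.
> 2. Let $\hat\lambda_0$ minimize $\mathbb E_{f\sim\pi}(Sf-\overline D_\mu f)^2$ over $\mu\in\Delta_p$. Start a list $g_0,g_1,\dots$ with $g_0=h_{\hat\lambda_0}$.
> 3. If $\rho>0$, then for $s=1,\dots,\bar s$ let $\hat\lambda_s$ minimize
> $$Q_s(\mu)=\mathbb E_\sigma\cosh\big(2a_s(Sf_\sigma-\overline D_\mu f_\sigma)\big)$$
> over $\Delta_p$, with $\sigma$ uniform. Append $h_{\hat\lambda_s+\tau_sPZ}$ for each of $\lceil4\iota e^{2s}\rceil$ independent draws of $Z$.
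> 4. Append $h_\mu$ for every $\mu\in\Delta_p$ whose coordinates are multiples of $1/\lceil\sqrt{pm_0}\rceil$.
> 5. Return the candidate $\hat h=g_i$ minimizing $L_{S'}(g_i)+c_i$, where $c_0=0$ and $c_i=\sqrt{2(\log(4i^2)+\iota)/n}$ for $i\ge1$.

The algorithm does not know $\lambda$ or $\mathcal E(\lambda)$. Like LMSA, it trains a number of models exponential in $p$. The following is our main result.

**Theorem 3.** *Fix the source samples, $m_0$ and $\delta\in(0,1)$. There is a function $\operatorname{pen}(\lambda,\epsilon)\ge0$, not depending on the target, with the following properties. For every $D_0$, every $\lambda\in\Delta_p$ and every $\epsilon\ge\mathcal E(\lambda)$, with probability at least $1-\delta$,*
$$\operatorname{exc}(\hat h)\le\mathcal E(\lambda)+\operatorname{pen}(\lambda,\epsilon).$$

*(a) For all $\lambda$ and $\epsilon$,*
$$\operatorname{pen}(\lambda,\epsilon)\le C\sqrt{\frac{p\log(em_0/p)+\log(4/\delta)}{m_0}}.$$

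*(b) If $\kappa<\infty$ and $\lambda$ is uniform on $\Delta_p$, then for every $\epsilon\ge0$,*
$$\mathbb E_\lambda\operatorname{pen}(\lambda,\epsilon)\le C\log(4/\delta)\,\psi(\epsilon).$$
*If $\lambda$ is uniform on $(1-\alpha)\lambda^\circ+\alpha\Delta_p$, the same bound holds with an extra factor $1/\alpha$.*

Part (a) at $\lambda=\lambda^*$ recovers the main theorem of Mansour et al. (2020), up to an absolute constant in the penalty. Part (b) is the improvement. Its last sentence shows that the fast rate also holds after a small random perturbation of any prescribed weight.

*Proof.* We use four events, each failing with probability at most $e^{-\iota}=\delta/4$.

*Selection.* The list is independent of $S'$. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-\iota}$, each difference $L_{S'}(g_i)-L_{S'}(g_0)$ is within $c_i$ of $L_{D_0}(g_i)-L_{D_0}(g_0)$. On this event, for every $i\ge0$,
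$$L_{D_0}(\hat h)-L_{D_0}(g_0)\le\min_j\{L_{S'}(g_j)-L_{S'}(g_0)+c_j\}\le L_{D_0}(g_i)-L_{D_0}(g_0)+2c_i.$$
Together with (2), this gives
$$\operatorname{exc}(\hat h)\le\operatorname{exc}(g_i)+2c_i\le\mathcal E(\lambda)+R_\lambda(g_i)+2c_i.\tag{8}$$

*The cover.* This part follows the analysis of LMSA. Let $N=\lceil\sqrt{pm_0}\rceil$. Step 4 uses at most $\binom{N+p}{p}\le e^{C\bar s}$ weights. One of them, say $\mu$, has $\|\mu-\lambda\|_1\le p/N$, so
$$R_\lambda(h_\mu)\le2\|\mu-\lambda\|_{\mathcal H}\le2\sqrt{p/m_0}.$$
The whole list has length at most $\iota e^{C\bar s}$. Hence (8) gives the penalty
$$\operatorname{pen}_0=C\sqrt{(\bar s+\iota)/n}.$$
If $\rho=0$, we set $\operatorname{pen}=\operatorname{pen}_0$, and the theorem follows.

*The least squares candidate.* The norm $\|Sf-D_0f\|_{L_2(\pi)}$ has expectation at most $1/(2\sqrt n)$. Replacing one example changes it by at most $1/n$. By McDiarmid's inequality, it is at most $\frac32\sqrt{\iota/n}$ with probability at least $1-e^{-\iota}$. The definition of $\hat\lambda_0$ and (5) then give
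$$\|\overline D_{\hat\lambda_0-\lambda}f\|_{L_2(\pi)}\le2\|Sf-\overline D_\lambda f\|_{L_2(\pi)}\le t:=\epsilon+3\sqrt{\iota/n}.$$
By (7), whether or not $\rho$ is positive,
$$\rho\|\hat\lambda_0-\lambda\|_2\le\sqrt2\,t,\qquad\|\hat\lambda_0-\lambda\|_{\mathcal H}\le\sqrt2\,pt.\tag{9}$$
Assume from now on that $\rho>0$. Lemma 1(ii) and (8) with $i=0$ give the penalty
$$\operatorname{pen}_1=2J_{3t/\rho}(\lambda).$$

*The perturbed candidates.* Let $s$ be the least integer such that
$$s\ge3\iota,\qquad(s/n)^{3/2}\ge2A/n^2,\qquad(s/n)^{5/2}\ge9A\epsilon^2/n^2.$$
Then $a_s\epsilon\le s/3$, $a_s^2/(2n)\le s/3$, and
$$\sqrt{s/n}\le C\big(\psi_2+\sqrt{\iota/m_0}\big).\tag{10}$$
We claim that the following is a valid penalty:
$$\operatorname{pen}_2=2J_{2\tau_s}(\lambda)+C\sqrt{s/n}.$$
If $s>\bar s$, it exceeds $\operatorname{pen}_0$ for a suitable constant. So suppose $s\le\bar s$.

By (5) and Hoeffding's lemma, $\mathbb EQ_s(\lambda)\le\exp(a_s\epsilon+a_s^2/(2n))\le e^{2s/3}$. Markov's inequality gives $Q_s(\lambda)\le e^s$ with probability at least $1-e^{-\iota}$. Put $x=(\hat\lambda_s-\lambda)/\tau_s$. Since $\cosh$ is even and convex, (6) implies
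$$\prod_k\cosh x_k=\mathbb E_\sigma\cosh(\sigma\cdot x)\le\tfrac12Q_s(\lambda)+\tfrac12Q_s(\hat\lambda_s)\le e^s.\tag{11}$$

The relative entropy between a standard Laplace law and its translate by $z$ is $|z|+e^{-|z|}-1$. This is at most $\log\cosh z$, because both vanish at zero and $1-e^{-z}\le\tanh z$ for $z\ge0$. Condition on $S$, and let $\nu$ and $\hat\nu$ be the laws of $\lambda+\tau_sPZ$ and $\hat\lambda_s+\tau_sPZ$. They are the images of the laws of $\lambda+\tau_sZ$ and $\hat\lambda_s+\tau_sZ$ under one affine projection. Thus (11) gives $\mathrm{KL}(\nu\|\hat\nu)\le s$.

Let $\Gamma=\{\mu:R_\lambda(h_\mu)\le2J_{2\tau_s}(\lambda)\}$. By Lemma 1(i) and Markov's inequality, $\nu(\Gamma)\ge1/2$. Data processing gives
$$\mathrm{KL}(\nu\|\hat\nu)\ge\nu(\Gamma)\log\frac1{\hat\nu(\Gamma)}-\log2,\tag{12}$$
so $\hat\nu(\Gamma)\ge e^{-2s}/4$. With probability at least $1-e^{-\iota}$, one of the draws at level $s$ lies in $\Gamma$. Its index $i$ is at most $s\lceil4\iota e^{2s}\rceil$, so $c_i\le C\sqrt{s/n}$. The claim follows from (8).

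*Averaging.* Set $\operatorname{pen}=\min\{\operatorname{pen}_0,\operatorname{pen}_1,\operatorname{pen}_2\}$. This proves the excess risk bound and (a). Lemma 2 and (10) give
$$\mathbb E_\lambda\operatorname{pen}_1\le\frac{36At^2}{\alpha}\le\frac{C\iota\psi_1}{\alpha},\qquad\mathbb E_\lambda\operatorname{pen}_2\le\frac C\alpha\Big(\psi_2+\sqrt{\frac{\iota}{m_0}}\Big).$$
If $\psi_2\ge m_0^{-1/2}$, these two bounds prove (b). Otherwise $A\le m_0^{1/2}$ and $A\epsilon^2\le m_0^{-1/2}$. Each term of $\psi_1$ is then at most the corresponding term of $\psi_2$, so the first bound proves (b). ∎

**Corollary 4.** *For $\eta,\delta\in(0,1)$ there is a constant $C_{\eta,\delta}$ with the following property. Suppose that $\epsilon\in(0,1]$ and*
$$m_0\ge C_{\eta,\delta}\min\{\sqrt\kappa\,p/\epsilon^{3/2},\ \kappa p^2/\epsilon\}.$$
*Then, for all $\lambda$ outside a subset of $\Delta_p$ of relative volume at most $\eta$, and for every target with $\mathcal E(\lambda)\le\epsilon$, we have $\operatorname{exc}(\hat h)\le\mathcal E(\lambda)+\eta\epsilon$ with probability at least $1-\delta$.*

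*Proof.* By Markov's inequality, it suffices to have $\psi\le\eta'\epsilon$ with $\eta'=\eta^2/(C\iota)$. We have $\psi_2\le\eta'\epsilon$ once $m_0$ is a large enough multiple of $\sqrt A/\epsilon^{3/2}$. Suppose instead that $m_0$ is a large multiple of $A/\epsilon$. If $A\epsilon\le\eta'/2$, then $\psi_1\le\eta'\epsilon$. If not, then $A/\epsilon\ge\sqrt{\eta'/2}\,\sqrt A/\epsilon^{3/2}$, and the first case applies. ∎

### 4.2 Arbitrary sources

The same algorithm also beats the square-root rate when $\kappa=\infty$, with constants that depend on the problem.

**Theorem 5.** *For any sources and any $\lambda\in\Delta_p$, there is a nondecreasing function $\omega_\lambda$, independent of the target and of all samples, such that with probability at least $1-\delta$,*
$$\operatorname{exc}(\hat h)\le2\operatorname{disc}(D_0,D_\lambda)+4\xi+\omega_\lambda\Big(Cp\big(\operatorname{disc}(D_0,D_\lambda)+\xi+\sqrt{\iota/m_0}\big)\Big).$$
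*As $t\to0$, we have $\omega_\lambda(t)=o(t)$ for every $\lambda$, and $\omega_\lambda(t)=O(t^2)$ for almost every $\lambda$.*

*Proof.* Define $\phi_*$ and $\|\cdot\|_*$ as we defined $\phi$ and $\|\cdot\|_{\mathcal H}$, but with the true sources, using infima and suprema. Set
$$\omega_\lambda(t)=\sup\{2\phi_*(\lambda+u)-\phi_*(\lambda)-\phi_*(\lambda+2u):u\in T,\ \|u\|_*\le t\}.$$
The hypothesis $g_0$ is $2\xi$-optimal for $D_{\hat\lambda_0}$. The argument for (3) therefore gives
$$L_{D_\lambda}(g_0)-\phi_*(\lambda)\le4\xi+\omega_\lambda(\|\hat\lambda_0-\lambda\|_*).$$
Also $\|\hat\lambda_0-\lambda\|_*\le\|\hat\lambda_0-\lambda\|_{\mathcal H}+2\xi$. Apply (9) with $\epsilon=2\operatorname{disc}(D_0,D_\lambda)+2\xi$, and use $\operatorname{exc}(\hat h)\le\operatorname{exc}(g_0)$ from (8). This proves the inequality.

The function $u\mapsto\phi_*(\lambda+u)$ is concave and Lipschitz on the finite-dimensional normed space $T/\{u:\|u\|_*=0\}$. Its difference quotients at zero are uniformly Lipschitz and converge pointwise, so they converge uniformly on the unit sphere. Hence
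$$\phi_*(\lambda+u)=\phi_*(\lambda)+\phi_*'(\lambda;u)+o(\|u\|_*),$$
where the directional derivative is positively homogeneous in $u$. It cancels in the definition of $\omega_\lambda$, which gives $\omega_\lambda(t)=o(t)$.

Alexandrov's theorem states that a finite concave function on a finite-dimensional space has a second-order Taylor expansion almost everywhere (Evans and Gariepy, 1992, §6.4). At such points $\omega_\lambda(t)=O(t^2)$. The preimage of a null set under the quotient map is null, which completes the proof. ∎

### 4.3 Lower bound

We next show that (1) is the right rate, even when the sources are known exactly. In this case $\widehat D_k=D_k$ and $\mathcal E(\lambda)=2\operatorname{disc}(D_0,D_\lambda)$. The proof is in Appendix B.

**Theorem 6.** *Let $m_0\ge p\ge400$, $\kappa\ge400$ and $\epsilon\ge0$. There are a loss, a hypothesis set and $p$ sources with condition number at most $\kappa$ such that the following holds for every algorithm $\mathcal A$. For each $\lambda$ in a subset of $\Delta_p$ of relative volume at least $1/32$, there is a target with $\mathcal E(\lambda)\le\epsilon$ for which, with probability at least $1/32$,*
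$$\operatorname{exc}(h_{\mathcal A})\ge\mathcal E(\lambda)+c\min\big\{\psi(\epsilon),\sqrt{p/m_0}\big\}.$$

For fixed $\delta<1/32$, Theorem 3(b) is thus optimal up to a constant whenever $\psi\le\sqrt{p/m_0}$. Some dependence on $\kappa$ is unavoidable: for $\kappa\ge\sqrt{m_0/p}$, even the average penalty can be of order $\sqrt{p/m_0}$.

## 5 Alternative techniques

One may ask whether a sharper analysis of LMSA would give the same rates. It would not. The obstacle applies to every method that minimizes the empirical target loss over a set of models chosen from the sources alone. Wegel et al. (2026) gave a different separation from LMSA, for two sources. We prove the following in Appendix C.

**Proposition 7.** *For $m_0\ge p\ge C$, there is a problem with known sources and $\kappa=400$ such that the following holds for every fixed nonempty $\mathcal H'\subseteq\mathcal H$. For each $\lambda$ in a set of relative volume at least $1/8$, there is a target with $\mathcal E(\lambda)=0$ on which empirical risk minimization over $\mathcal H'$ has excess risk at least $c\sqrt{p/m_0}$, with probability at least $1/8$.*

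On the same problem, at fixed confidence, LMSA-Perturb has average penalty $O(\min\{(p/m_0)^{2/3},p^2/m_0\})$.

## 6 Conclusion

We determined the cost of not knowing a typical mixture weight. For well-conditioned sources and small $\mathcal E(\lambda)$, it is polynomially below $\sqrt{p/m_0}$ as soon as $m_0\gg p$, and it can be attained without giving up the worst-case guarantee.

Our results are statistical and leave running time open. Our lower bounds use targets that are close to a mixture in discrepancy. A better dependence on $p$ may be possible when the target equals a mixture as a distribution.

## Appendix A. Related work

Faw et al. (2019) search over mixture weights under smoothness and strong convexity. Deng et al. (2023) study the optimization problem of finding the weights.

It is known in other problems that averaging over a prior can turn a square-root rate into a linear one. Komiyama et al. (2021) prove this for best arm identification with finitely many arms. Huang et al. (2016) derive fast rates in linear prediction from curvature. Perturbing a worst-case instance is the viewpoint of smoothed analysis (Spielman and Teng, 2004).

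Several of our tools are also borrowed:

- Smoothing a value function with noise underlies perturbed-leader algorithms (Kalai and Vempala, 2005; Abernethy et al., 2014).
- The weight estimates are minimum distance estimates in the spirit of Yatracos (1985), and the $b_i$ form a barycentric spanner (Awerbuch and Kleinberg, 2008).
- The objective $Q_s$ was suggested by the mixed $\ell_1$–$\ell_2$ behavior of Rademacher sums (Montgomery-Smith, 1990).
- That about $e^{\mathrm{KL}}$ draws from one law can stand in for another is familiar from importance sampling (Chatterjee and Diaconis, 2018).
- The lower bounds use standard packing and testing arguments (Tsybakov, 2009).

## Appendix B. Proof of Theorem 6

### B.1 The instance

Let $\mathcal X$ be a single point. For a finite set $\mathcal H$ of distinct predictions, let $\mathcal Y=\{0,1\}^{\mathcal H}$ and $\ell(h,y)=y_h$. Every prediction outside $\mathcal H$ has loss one. For $g:\mathcal H\to[0,1]$, let $\operatorname{Ber}(g)$ be the law with independent Bernoulli coordinates of means $g(h)$.

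Fix an integer $1\le s\le p/400$ and an integer $k\ge1$. Put
$$b=\frac2\kappa,\quad w=\frac{200s}{p^2},\quad\tau=\frac w{2k},\quad r=bs\tau=\frac{200s^2}{Ak},\quad\gamma=\frac{bs\tau^2}{32w}=\frac{Ar^2}{12800s^2}.\tag{13}$$
Then $wp\le1/2$ and $\gamma\le r\le b\le1/200$.

Let $d=\lfloor p/2\rfloor$ and $\theta_j=\lambda_{2j-1}-\lambda_{2j}$ for $j\le d$. There are two kinds of hypotheses, $a\in[-1,1]^d$ and $t\in\{\pm1\}^p$. For $\lambda\in\Delta_p$ their losses are
$$L_\lambda(a)=\tfrac12+b\sum_{j\le d}\big(\tfrac w2a_j^2-a_j\theta_j\big),\qquad L_\lambda(t)=\tfrac12+b(2+t\cdot\lambda).$$
Restrict $a$ to a finite grid containing zero, fine enough that for every $\lambda$ the minimum increases by at most $\gamma$. Include $N=16\cdot8^{m_0}$ copies of every hypothesis. Source $i$ is $\operatorname{Ber}(L_{e_i})$.

All these losses are within $3b$ of $1/2$, and $R_\lambda(t)\ge b$. On $T$ we have $\|u\|_{\mathcal H}=b\|u\|_1$. Thus $\rho=b$, $\beta=2b$, and the condition number is $\kappa$.

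### B.2 Reduction to testing

Draw $\lambda$ uniformly from $\Delta_p$. Call $j$ *active* if $|\theta_j|\le w\le\lambda_{2j-1}+\lambda_{2j}$. We claim that at least $s$ indices are active with probability at least $1/2$.

Write $\lambda=X/\sum_iX_i$ with independent standard exponentials $X_i$. With probability at least $1-4/p$, the sum lies in $[p/2,2p]$. In that case $j$ is active whenever
$$\min(X_{2j-1},X_{2j})\ge wp\quad\text{and}\quad|X_{2j-1}-X_{2j}|\le wp/2.$$
These $d$ events are independent, and each has probability $e^{-2wp}(1-e^{-wp/2})\ge wp/8$. The number that occur has mean at least $8s$. By Chebyshev's inequality it is below $s$ with probability at most $1/6$, which proves the claim.

On this event, let $I$ consist of the first $s$ active indices. Given the pair sums, the $\theta_j$ are independent and uniform on symmetric intervals. Given also the active set, the $\theta_j$ with $j\in I$ are independent and uniform on $[-w,w]$.

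Cut $[-w,w]$ into $k$ intervals of length $4\tau$. For $j\in I$, write $\theta_j=\theta_j^0+\tau\sigma_j$, where $\sigma_j$ is $+1$ on the right half of each interval and $-1$ on the left half. Let $\lambda^0$ be obtained from $\lambda$ by replacing these $\theta_j$ with $\theta_j^0$ and keeping the pair sums. Given $(I,\lambda^0)$, the vector $\sigma$ is uniform on $\{\pm1\}^I$, and we write $\lambda=\lambda^\sigma$. For some functions $q_j:\mathcal H\to[-1,1]$,
$$L_{\lambda^\sigma}=L_{\lambda^0}+\frac rs\sum_{j\in I}\sigma_jq_j.\tag{14}$$

By the Varshamov–Gilbert bound, there is a code in $\{\pm1\}^s$ with distance at least $s/4$ and size $K\ge e^{s/8}$. In particular $K\ge2$. Multiply $\sigma$ coordinatewise by an independent uniform codeword, and condition on this product as well. Then $\sigma$ is uniform on a known translate $\mathcal C$ of the code.

For $\sigma\in\mathcal C$, let $G_\sigma=\{h:R_{\lambda^\sigma}(h)<\gamma\}$. These sets contain only hypotheses of the first kind. Completing the square gives
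$$R_{\lambda^\sigma}(a)\le\frac b{2w}\sum_{j\in I}(wa_j-\theta_j^0-\tau\sigma_j)^2+R'(a)\le R_{\lambda^\sigma}(a)+\gamma,\tag{15}$$
where $R'\ge0$ comes from the other coordinates and does not depend on $\sigma$. If $a\in G_\sigma$, the sum in (15) is less than $s\tau^2/8$. The signs of $wa_j-\theta_j^0$ then differ from $\sigma$ in fewer than $s/8$ places. Hence the sets $G_\sigma$ are disjoint.

We use Fano's inequality in the following form.

> **(F)** If the laws of the target sample under all $\sigma\in\mathcal C$ have relative entropy at most $s/64$ from a common law, then $\Pr(h_{\mathcal A}\in G_\sigma)\le3/4$.

Indeed, the success probability under the common law is at most $1/K$. The binary relative entropy satisfies $\mathrm{kl}(3/4,1/K)\ge\frac18\log K\ge s/64$ for $K\ge2$, so (F) follows by data processing.

### B.3 Two families of targets

*First family.* Suppose that $r\le\sqrt{s/m_0}/32$. To generate an example, draw $j\in I$ uniformly, draw a sign $\zeta$ of mean $4r\sigma_j$, and then draw from $\operatorname{Ber}(L_{\lambda^0}+\zeta q_j/4)$.

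By (14), the target loss equals $L_{\lambda^\sigma}$, so $\mathcal E(\lambda^\sigma)=0$. The relative entropy of the sample from the version with unbiased signs is at most $16m_0r^2\le s/64$. By (F), the excess risk is at least $\gamma$ with probability at least $1/4$.

*Second family.* Suppose that $r\le\epsilon/6$ and $\gamma\le\sqrt{s/m_0}/32$. Define
$$z=\phi(\lambda^0)+2r,\qquad r_\sigma=z-\phi(\lambda^\sigma)\in[r,3r],$$
$$g^0=\max\{z+\gamma,L_{\lambda^0}\},\qquad g^\sigma=g^0-\gamma\mathbf 1_{G_\sigma}.$$
By (14), $L_{\lambda^0}\le L_{\lambda^\sigma}+r_\sigma=z+R_{\lambda^\sigma}$. On $G_\sigma$ we therefore have $g^\sigma=z=L_{\lambda^\sigma}+r_\sigma-R_{\lambda^\sigma}$. Off $G_\sigma$ we have $L_{\lambda^0}\le g^\sigma\le z+R_{\lambda^\sigma}$. In both cases $|g^\sigma-L_{\lambda^\sigma}|\le r_\sigma$.

To generate an example with mean $g^\sigma$, draw independent signs $(\zeta_{\sigma'})_{\sigma'\in\mathcal C}$, all unbiased except that $\mathbb E\zeta_\sigma=-4\gamma$. Then draw from
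$$\operatorname{Ber}\Big(g^0+\tfrac14\sum_{\sigma'\in\mathcal C}\zeta_{\sigma'}\mathbf 1_{G_{\sigma'}}\Big).$$
The relative entropy of the sample from the unbiased version is at most $16m_0\gamma^2\le s/64$, so (F) applies.

We now modify this target. Choose one of the $N$ copies of $h_{\lambda^\sigma}$ uniformly, once for the whole sample, and lower its Bernoulli parameter by $2r_\sigma$. All parameters lie in $[1/8,7/8]$ before and after this change.

Given the signs, the likelihood ratio of the modified sample, averaged over the chosen copy, is an average of $N$ independent variables. Each has mean one and is at most $8^{m_0}$. The modification therefore changes the law of the sample by at most $\frac12\sqrt{8^{m_0}/N}=1/8$ in total variation. So $h_{\mathcal A}\notin G_\sigma$ with probability at least $1/8$.

The chosen copy has target loss $z-2r_\sigma=\phi(\lambda^\sigma)-r_\sigma$. Hence $\mathcal E(\lambda^\sigma)=2r_\sigma\le\epsilon$. Every prediction outside $G_\sigma$ has loss at least $z+\gamma$, and so has excess risk at least $\mathcal E(\lambda^\sigma)+\gamma$.

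For either family, the event $\operatorname{exc}(h_{\mathcal A})\ge\mathcal E(\lambda)+\gamma$ has probability at least $1/16$ over $\lambda$, the target and the sample. Its conditional probability given $\lambda$ is thus at least $1/32$ on a set of relative volume at least $1/32$. For each $\lambda$ in this set, some realization of the target attains that probability.

### B.4 Choice of parameters

Let $F(s)=A/(sm_0)+A\epsilon^2/s^2$. In each family choose the least admissible $k$, using only the first family if $\epsilon=0$. Consecutive values of $r$ in (13) differ by a factor of at most two. The two families therefore give, respectively,
$$\gamma\ge c\min\Big\{\frac A{sm_0},\frac{s^2}A\Big\}\qquad\text{and}\qquad\gamma\ge c\min\Big\{\frac{A\epsilon^2}{s^2},\sqrt{\frac s{m_0}},\frac{s^2}A\Big\}.$$
The better of the two has
$$\gamma\ge c\min\big\{F(s),\sqrt{s/m_0},s^2/A\big\}.$$

Let $s_*>0$ solve $F(s_*)=\sqrt{s_*/m_0}$. Considering each term of $F$ separately shows that $\sqrt{s_*/m_0}\ge\psi_2/2$. For real $s\ge s_*$ we have $A/(sm_0)\le\sqrt{s/m_0}$, which is equivalent to $s^2/A\ge\sqrt{s/m_0}$. There are three cases.

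- If $s_*<1$, take $s=1$. Then $\gamma\ge cF(1)=c\psi_1$.
- If $1\le s_*\le p/400$, take $s=\lfloor s_*\rfloor$. Then $\gamma\ge c\sqrt{s_*/m_0}\ge c\psi_2/2$.
- If $s_*>p/400$, decrease $\kappa$ until $s_*=p/400$ or $\kappa=400$, and take $s=\lfloor p/400\rfloor$. If $s_*=p/400$, the preceding case gives $\gamma\ge c\sqrt{p/m_0}$. If $\kappa=400$, then $F(s)\ge\sqrt{s/m_0}$ and $s^2/A\ge c$, which gives the same bound. ∎

## Appendix C. Proof of Proposition 7

We use a standard binomial estimate. For $q\in[1/4,3/4]$ and $0\le t\le1/8$,
$$\Pr\big(\operatorname{Bin}(m_0,q)\le m_0(q-t)\big)\ge ce^{-Cm_0t^2}.\tag{16}$$
To see this, note that the event has probability at least an absolute constant under the parameter $q-t$, by the Berry–Esseen theorem for large $m_0$ and trivially for bounded $m_0$. Then apply (12).

Take the instance of Appendix B with $\kappa=400$ and $s=\lfloor p/400\rfloor$. Let $t=c'\sqrt{p/m_0}$, with $c'$ small enough that $t\le1/8$ and $Cm_0t^2\le s/16$. At $k=1$, the value of $\gamma$ in (13) is at least an absolute constant. After decreasing $c'$ if needed, we can therefore choose $k$ so that $t/1056\le\gamma\le t/264$.

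Condition as in Section B.2. If $h\in G_{\sigma'}$ for some $\sigma'\in\mathcal C$, then (15) and the inequality $(x+y)^2\le2x^2+2y^2$ give
$$R_{\lambda^\sigma}(h)\le4\gamma+4bs\tau^2/w=132\gamma\le t/2.$$
Define the target by $y_h=\mathbf 1\{U_h\le L_{\lambda^\sigma}(h)\}$, where each $U_h$ is uniform on $[0,1]$. The hypotheses in $G_\sigma$ share one such variable, and all other variables are independent. Then $\mathcal E(\lambda^\sigma)=0$.

If $\mathcal H'$ meets at most half of the sets $G_{\sigma'}$, the output lies outside $G_\sigma$ with probability at least $1/2$.

Otherwise, $\mathcal H'\setminus G_\sigma$ contains at least $e^{s/8}/2-1$ hypotheses of loss at most $\phi(\lambda^\sigma)+t/2$, and their empirical losses are independent. By (16), for large $p$, one of them has empirical loss at most $\phi(\lambda^\sigma)-t/2$ with probability at least $3/4$. By the shared variable and Chebyshev's inequality, all members of $G_\sigma$ have empirical loss at least $\phi(\lambda^\sigma)-m_0^{-1/2}$ with probability at least $3/4$. For large $p$ we have $t/2>m_0^{-1/2}$, so again the output lies outside $G_\sigma$ with probability at least $1/2$.

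Removing the conditioning, the excess risk is at least $\gamma\ge c\sqrt{p/m_0}$ with probability at least $1/4$. The averaging argument at the end of Section B.3 completes the proof. ∎
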